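# The Optimal Safety Margin for Linear Programs with Noisy Low-Rank Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program has $m$ constraints in $\mathbb R^p$, and its constraint matrix, of rank at most $d$, is observed once in Gaussian noise. The goal is a solution that violates at most $k$ true constraints and costs no more than the best solution satisfying all of them with margin $\gamma$. We determine the smallest achievable $\gamma$ up to absolute constants, for all $2\le d\le p$ and $1\le k\le m/1000$. This replaces the bound of Xu, Caramanis and Mannor (2012) by matching upper and lower bounds. For $p\ge m$, the optimal fraction of violated constraints depends on neither the rank nor the signal size, and a convex program attains it. For $m\gg p$, deconvolution can bring the margin far below the noise level, and low rank gives a statistical advantage.

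## 1 Introduction

A decision maker who sees only noisy constraints must trade feasibility against cost. Xu, Caramanis and Mannor (2012; journal version 2016) studied this trade-off when each constraint is observed once and the noise may be much larger than the signal. Their main result, Theorem 4 of the 2012 paper, concerns principal component analysis (PCA) followed by robust optimization with radius $\gamma$. With probability $1-\theta$, the fraction of violated constraints is at most
$$
\frac{5\sqrt d\,\beta_\theta\,\sigma\nu+d\,\beta_\theta^2\sigma^2}{\gamma^2},\qquad 
\beta_\theta=1+\sqrt{\max(p/m,1)}+\sqrt{2\log(1/\theta)/m}. \tag{1}
$$
Here $\sigma$ is the noise level and $\nu$ is the root mean square norm of the true constraint vectors.

The bound (1) grows with the signal, and it is vacuous for $\gamma\le2\sigma\sqrt d$. Their accompanying conservatism theorem shows that an ideal solution satisfies most of the surrogate constraints, which does not bound the cost of the computed solution. A standard operator-norm estimate for the truncated singular value decomposition improves (1) to $4\beta_\theta^2\sigma^2/\gamma^2$. That still says nothing when $\gamma<\sigma$, and it does not tell us what other methods could achieve. This paper determines the optimal trade-off over all methods.

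Later work on this model includes the shrinkage estimator of Huang, Parolya and van Essen (2024), whose theory concerns Frobenius loss. We know of no earlier minimax result for the optimization problem. The closest statistical work is by Carpentier, Delattre, Roquain and Verzelen (2021). They show that the smallest of $m$ Gaussian means, when attained at least $k\le m/2$ times, has minimax estimation rate $\log^2(m/k)/\log^{3/2}m$. Our rate reduces to theirs in bounded dimension, and we adapt their use of Chebyshev polynomials and moment matching. Brunel, Klusowski and Yang (2021) estimate convex supports from noisy samples in fixed dimension, with a gap between their bounds. The new difficulty here is that deconvolution must take place in an unknown subspace. The errors of the two tasks interact, and this changes the rate.

## 2 Problem Setup

The problem is to minimize $\mathbf c^\top x$ over a nonempty compact convex set $\mathcal X\subset\mathbb R^p$, subject to $a_i^\top x\le b_i$ for $i=1,\dots,m$. The matrix $A$ with rows $a_i$ has rank at most $d$ and is otherwise arbitrary. We know $\mathcal X,\mathbf c,b,d,\sigma$, and we observe $\tilde a_i=a_i+\sigma n_i$, with independent $n_i\sim\mathcal N(0,I_p)$. Write
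$$
V(x)=\#\{i:a_i^\top x>b_i\},\qquad 
\mathcal F_\gamma=\{x:a_i^\top x+\gamma\|x\|\le b_i\ \text{for all }i\}.
$$
The set $\mathcal F_\gamma$ is the ideal robust feasible set that Xu et al. use to measure conservatism.

A possibly randomized method *succeeds at margin $\gamma$* if its output $\hat x\in\mathcal X$ satisfies
$$
V(\hat x)\le k\qquad\text{and}\qquad \mathbf c^\top\hat x\le\min_{x\in\mathcal X\cap\mathcal F_\gamma}\mathbf c^\top x .
$$
Let $\gamma^*$ be the infimum of the margins at which some method succeeds with probability at least $3/4$ on every instance with $\mathcal X\cap\mathcal F_\gamma\ne\emptyset$. Define
$$
\ell=\log\frac mk,\qquad L=\log\frac m{\min(d,k)},\qquad 
\Lambda=\log\Big(\frac mk+\frac m{pL^2}\Big),\qquad \kappa=\frac{\sqrt{mp}}k .
$$
Throughout, $c,C$ and the constants in $\lesssim,\asymp$ are absolute. For $k\le m/1000$ we have $6.9<\ell\le L$ and $\ell\le\Lambda\le L+1$.

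**Theorem 1.** *For all $2\le d\le p$ and $1\le k\le m/1000$,*
$$
\gamma^*\asymp\sigma\Gamma,\qquad\text{where}\quad 
\Gamma=\sqrt{\frac pk}+\sqrt{\log(1+\kappa)}+\frac{\ell^2}{\Lambda\sqrt L}.
$$

Three special cases illustrate the formula.

- If $p\ge m$, then $\Gamma\asymp\sqrt{p/k}$. The optimal violated fraction is therefore of order $\sigma^2p/(m\gamma^2)$, whatever the rank.
- If $d=p\le k$, then $\Gamma\asymp\log^2(m/k)/\log^{3/2}(m/p)$.
- Let $k=m/1000$ and $p=\eta m$, with $\eta$ small and fixed, and let $m\to\infty$. Then $\Gamma\asymp\log^{-3/2}(1/\eta)$ at full rank, while $\Gamma\asymp\eta^{1/4}$ if $d=o(m)$.

The upper bound uses two methods. Each minimizes $\mathbf c^\top x$ over $\mathcal X\cap\mathcal K$, where $\mathcal K$ is a closed set built from the data. In each case we prove that, with high probability,
$$
\mathcal F_\gamma\subseteq\mathcal K\subseteq\{x:V(x)\le k\}. \tag{2}
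$$
This gives success for all objectives and all sets $\mathcal X$ simultaneously. Sections 4 and 5 analyze the two methods, and Section 6 proves the lower bound.

## 3 Two Technical Lemmas

Both lemmas are standard. Let $Z$ denote a standard normal variable or vector, and let $\phi$ be the standard normal density. The first lemma uses an argument of Schechtman (2006).

**Lemma 1.** *Let $N$ be an $m\times p$ standard Gaussian matrix, let $h:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, and let $t\ge p$. With probability at least $1-e^{-t}$,*
$$\sup_{\|z\|=1}|h(Nz)-\mathbb Eh(Z)|\le C\sqrt t .$$

*Proof.* For unit vectors $z,z'$, the vectors $N(z+z')$ and $N(z-z')$ are independent. Given the first, $h(Nz)-h(Nz')$ is an odd 1-Lipschitz function of the second. It is therefore sub-Gaussian with parameter $\|z-z'\|$. Apply the tail form of Dudley's inequality on the sphere, together with Gaussian concentration at one fixed $z$ (Vershynin, 2018, Chapters 5 and 8). □

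**Lemma 2.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^n$, let $g$ be absolutely continuous with $g'\in L^1$, and let $t\ge n$. With probability at least $1-e^{-t}$,*
$$\sup_w\Big|\frac1m\sum_i\big(g(w^\top X_i)-\mathbb Eg(w^\top X_i)\big)\Big|\le C\|g'\|_1\sqrt{t/m}.$$

*Proof.* Half-spaces have VC dimension $n+1$. Their empirical frequencies are thus uniformly within $C\sqrt{t/m}$ of their means, by symmetrization, the VC entropy bound (Vershynin, 2018, Section 8.3) and the bounded differences inequality. None of these steps requires identical distributions. Now use $g(r)=g(-\infty)+\int g'(v)\mathbf 1(r>v)\,dv$. □

## 4 The Averaged Method

The first method protects the average of the $k$ largest residuals. This is the conditional value-at-risk of Rockafellar and Uryasev (2000), with a norm penalty added.

**Averaged Method:**
$$
\mathcal K=\Big\{x:\ \max_{|I|=k}\frac1k\sum_{i\in I}(\tilde a_i^\top x-b_i)+\rho\|x\|\le0\Big\},\qquad
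\rho=\sigma\sqrt{\frac pk}+\sigma\sqrt{2\log\frac{em}k+\frac2k\log\frac1\theta}.
$$
The maximum equals $\min_t\{t+\frac1k\sum_i(\tilde a_i^\top x-b_i-t)_+\}$. Hence $\mathcal K$ is described by $O(m)$ linear constraints and one second-order cone constraint.

**Theorem 2.** *For every $A$ and $1\le k\le m$, with probability at least $1-\theta$, we have $\mathcal F_{2\rho}\subseteq\mathcal K\subseteq\{V<k\}$.*

*Proof.* Gaussian concentration and a union bound over at most $(em/k)^k$ sets show that $\|\frac\sigma k\sum_{i\in I}n_i\|\le\rho$ for all $|I|=k$, with probability at least $1-\theta$. This gives the first inclusion. It also shows that for $x\in\mathcal K$, any $k$ true residuals have a nonpositive average, so they cannot all be positive. □

**Corollary 1.** *Suppose $\mathcal X\cap\mathcal F_\gamma\neq\emptyset$ and*
$$
\varepsilon:=\max\Big\{\frac{16\sigma^2(p+2\log(1/\theta))}{m\gamma^2},\ e^{1-\gamma^2/(32\sigma^2)}\Big\}\le1 .
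$$
*With $k=\lceil\varepsilon m\rceil$ and probability at least $1-\theta$, the averaged method violates at most a fraction $\varepsilon$ of the constraints and costs at most $\min_{\mathcal X\cap\mathcal F_\gamma}\mathbf c^\top x$.*

*Proof.* We have $4\rho^2\le8\sigma^2(p+2\log(1/\theta))/k+16\sigma^2\log(em/k)\le\gamma^2$. □

Take $\theta=e^{-3d}$ in Theorem 2, so that the margin is $O(\sigma(\sqrt{p/k}+\sqrt\ell))$. This is $O(\sigma\Gamma)$ in two situations. If $k^3\le mp^2$, then $\ell\le4\log\kappa$. If $\ell\ge c_1L$ for a fixed $c_1>0$, then $\sqrt\ell\lesssim\ell^2/(\Lambda\sqrt L)$. It remains to treat
$$
k^3>mp^2,\qquad \ell<c_1L,\qquad k\le m/1000, \tag{3}
$$
where we are free to choose $c_1$ small. Under (3) we have $d\le p<k$, and $L=\log(m/d)\ge6/c_1$.

## 5 The Deconvolution Method

The second method estimates a subspace and then tests candidate solutions inside it. We first split the sample in the usual way. Adding and subtracting fresh $\mathcal N(0,\sigma^2)$ noise produces two independent copies of the data. After dividing $A$, $b$ and the copies by $\sigma\sqrt2$, we have two samples $(y_i')$ and $(y_i)$ with unit noise. We work in these units.

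The method has parameters $\delta\in(0,1]$, $\rho>0$ and a function $g$, all chosen below. Put
$$s=\sqrt{2\log(1/\delta)},\qquad f(y)=\delta y^2+(|y|-s)_+^2 .$$

**Deconvolution Method:**

1. Choose a $d$-dimensional subspace $\hat\Omega$ minimizing $\max_{z\perp\Omega,\|z\|=1}\sum_if(y_i'^\top z)$, and let $\Pi$ be the orthogonal projection onto it. If $d=p$, take $\Pi=I$. For $\delta=1$ this step is PCA.
2. Draw independent standard normals $\xi_i$. For $x\ne0$, put $w=\Pi x/\|x\|$ and
$$r_i(x)=y_i^\top w+\sqrt{1-\|w\|^2}\,\xi_i-b_i/\|x\|.$$
3. Let $\mathcal K$ be the closure of $\{x\ne0:\frac1m\sum_ig(r_i(x)+\rho)\le3\}$. Add the origin if $b\ge0$.

**Theorem 3.** *Assume (3), with $c_1$ sufficiently small. The parameters can be chosen so that, with probability at least $1-2e^{-3d}$, the inclusions (2) hold with $\gamma\le C\sigma\Gamma$ in the original units.*

### 5.1 Proof of Theorem 3

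We first bound what the projection discards. Thresholded quadratic statistics such as $f$ are familiar from sparse signal detection (Collier, Comminges & Tsybakov, 2017).

**Lemma 3.** *With probability at least $1-e^{-3p}$, every $z\perp\hat\Omega$ with $\|z\|\le1$ satisfies*
$$\sum_i(|a_i^\top z|-2s)_+^2\le C_0\big(p/\delta+\sqrt{\delta mp}\big).$$

*Proof.* We may assume $d<p$ and $\|z\|=1$. Write $y_i'=a_i+n_i$. We use Lemma 1, with $t=6p$, at most $5^d+1$ times.

The map $v\mapsto(\sum_if(v_i))^{1/2}$ is $\sqrt2$-Lipschitz. Its Gaussian mean is at most $\sqrt{2\delta m}$, because $\mathbb E(|Z|-s)_+^2\le e^{-s^2/2}=\delta$. Hence, for all unit $z,z'$,
$$
\Big|\sum_if(n_i^\top z)-\sum_if(n_i^\top z')\Big|\le E:=C(\sqrt{\delta mp}+p).
$$
Comparing $\hat\Omega$ with a $d$-dimensional subspace containing all the $a_i$ gives
$$
\sum_if(a_i^\top z+n_i^\top z)\le\sum_if(n_i^\top z)+E\qquad(z\perp\hat\Omega). \tag{4}
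$$
For a unit vector $w$, the map $v\mapsto\sum_iw_if'(v_i)$ is 4-Lipschitz and has Gaussian mean zero. Let $w$ range over a $1/2$-net of the unit sphere of the column space of $A$. Lemma 1 then yields, for all unit $z$,
$$
\Big|\sum_i(a_i^\top z)f'(n_i^\top z)\Big|\le C\sqrt p\,\|Az\|. \tag{5}
$$
Finally, $f''=2\delta+2$ outside an interval of length $2s$, and $f''=2\delta$ inside it. Taylor's formula gives
$$f(y+t)\ge f(y)+f'(y)t+\delta t^2+(|t|-2s)_+^2 .$$
By (4) and (5), the sum in the lemma is at most $E+C\sqrt p\|Az\|-\delta\|Az\|^2\le E+C^2p/(4\delta)$. □

Next we construct bounded test functions that have unbiased estimators. Let $S$ be the distribution function of the Fejér density $(1-\cos v)/(\pi v^2)$. Then $S(0)=1/2$, and $S'\ge1/7$ on $[0,1]$.

**Lemma 4.** *Let $P$ be a polynomial of degree at most $n$ mapping $[0,1]$ into $[0,H]$. For $K>0$, put $F(u)=P(S(Ku/n))$. There is a function $g$ with $\mathbb Eg(u+Z)=F(u)$ for all $u$ and $\|g'\|_1\le CnHe^{K^2}$.*

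*Proof.* The polynomial has at most $n$ monotone pieces, so $\|F'\|_1\le nH$. Since $S$ is entire of exponential type 1, the function $F'$ has type at most $K$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-K,K]$.

Let $\chi$ be the trapezoid equal to 1 on $[-K,K]$ and to 0 outside $[-K-1,K+1]$. Define $J$ by $\hat J(\omega)=\chi(\omega)e^{\omega^2/2}$. Cauchy–Schwarz and Plancherel give
$$\|J\|_1\lesssim\|\hat J\|_2+\|\hat J'\|_2\lesssim e^{K^2}.$$
Put $g=J*F$. Then $g*\phi$ and $F$ have the same derivative and the same limit at $-\infty$. Also $\|g'\|_1\le\|J\|_1\|F'\|_1$. □

*Proof of Theorem 3.* Let $K=\sqrt{L/10}$. We will choose $F$ as in Lemma 4, up to translation, so that
$$
0\le F\le H,\qquad F\le1\text{ on }(-\infty,-\Delta],\qquad F\ge10m/k\text{ on }[0,\infty). \tag{6}
$$
We take $g$ from that lemma and set
$$\rho=2s+\big[C_0(H/m)(p/\delta+\sqrt{\delta mp})\big]^{1/2}.$$

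*Case $\Lambda\le48\ell$.* Let $H=20m/k$ and $P(v)=H\Pr\{\mathrm{Bin}(n,v)>n/2\}$, with $n$ odd. Then $P\ge H/2$ on $[1/2,1]$. By Hoeffding's inequality, $P\le1$ on $[0,S(-1)]$ for a suitable $n\asymp\ell$. Thus (6) holds with $\Delta=n/K\lesssim\ell^2/(\Lambda\sqrt L)$.

Take $\delta=\min(1,\kappa^{-2})$. If $\kappa\le1$, then $\rho\lesssim\sqrt{p/k}+\sqrt\kappa$. If $\kappa>1$, then $p/(\delta k)=mp^2/k^3<1$, so $\rho\lesssim1+\sqrt{\log\kappa}$. In both situations $\rho\lesssim\Gamma$.

*Case $\Lambda>48\ell$.* Let $q=\lfloor\Lambda/12\rfloor\ge3\ell$ and $n=2q$. Let $P(v)=T_q(2v)^2$, where $T_q$ is the Chebyshev polynomial. Then $P\le1$ on $[0,1/2]$, and we may take $H=16^q\le e^{\Lambda/4}$. For $(\ell/q)^2\le z\le1/2$,
$$
P(\tfrac12+z)=\cosh^2(2q\operatorname{arsinh}\sqrt z)\ge\tfrac14e^{2q\sqrt z}\ge10m/k .
$$
Since $S'\ge1/7$ on $[0,1]$, a translate of $F$ satisfies (6) with $\Delta=14\ell^2/(qK)\lesssim\Gamma$.

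Take $\delta=1$. In this case $m/(pL^2)\ge e^\Lambda/2$, so
$$\rho^2\lesssim H\sqrt{p/m}\lesssim e^{-\Lambda/4}/L\lesssim\Gamma^2 .$$

*The inclusions.* In both cases $n\lesssim L$ and $H\lesssim e^{L/4}$. Condition on the first sample. Then $r_i(x)$ is normal with variance one and mean
$$u_i(x)=(a_i^\top\Pi x-b_i)/\|x\| .$$
It is a linear function of $(\Pi y_i,\xi_i,b_i)$, which lies in a space of dimension $d+2$. By Lemma 2, with probability at least $1-e^{-3d}$, for every $x\neq 0$,
$$
\Big|\frac1m\sum_i\big[g(r_i(x)+\rho)-F(u_i(x)+\rho)\big]\Big|\le CLe^{L/4+L/10-L/2}\le1, \tag{7}
$$
provided $c_1$ is small. On the event of Lemma 3, for each $x\ne0$,
$$|u_i(x)-(a_i^\top x-b_i)/\|x\||\le\rho$$
for all but $m/H\le k/10$ indices.

If $x\in\mathcal F_{2\rho+\Delta}$, then $F(u_i(x)+\rho)\le1$ outside these exceptional indices. The average of $F$ is at most 2, so $x$ passes the test by (7). If $V(x)>k$, then $F(u_i(x)+\rho)\ge10m/k$ for at least $0.9k$ indices. The average is at least 9, so $x$ fails.

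The set $\{V\le k\}$ is closed, and $0\in\mathcal F_\gamma$ exactly when $b\ge0$. This proves (2). □

Theorems 2 and 3 establish the upper bound in Theorem 1.

## 6 Unavoidable Conservatism

**Theorem 4.** *For $2\le d\le p$ and $1\le k\le m/1000$, each of the three terms of $\Gamma$ is at most $C\gamma^*/\sigma$.*

We take $\sigma=1$. Success at one margin implies success at every larger feasible margin. It therefore suffices to give, for each term, a random instance on which no method succeeds with probability $3/4$.

### 6.1 The first two terms

Let $v$ be uniform on $\{\pm1/\sqrt{p'}\}^{p'}$. Let $P_v$ be the law of the data given $v$, and let $Q$ be the law of pure noise. For any estimator $z$ with $\|z\|\le1$,
$$
\Pr(v^\top z\ge1/2)\ge0.7\quad\Longrightarrow\quad\mathbb E_v\mathrm{KL}(P_v\|Q)\ge cp'. \tag{8}
$$
Indeed, under $Q$ the event has probability at most $\min(1/2,e^{-p'/8})$, by symmetry and Hoeffding's inequality. Data processing then bounds the divergence below by $\max(0.08,\ 0.7p'/8-\log2)$.

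*First term.* Let $p'=p$ and $\mathbf c=0$, and let $\mathcal X$ be the unit ball. Take $k+1$ constraints with $(a_i,b_i)=(-rv,-r/2)$, and let the others be $(0,r/2)$. Then $v\in\mathcal F_{r/2}$, and success forces $v^\top\hat x\ge1/2$. The divergence is $(k+1)r^2/2$. This contradicts (8) for $r=c\sqrt{p/k}$ with $c$ small.

*Second term.* Let $p'=p-1$, $\mathbf c=0$ and $\mathcal X=\{(1,z):\|z\|\le1\}$. Put $a_i=t_i(1,-v)$ and $b_i=r/2$. The $t_i$ are independent, equal to each of $\pm r$ with probability $50k/m$, and zero otherwise. Then $(1,v)\in\mathcal F_{r/3}$.

If $v^\top z<1/2$, every row with $t_i=r$ is violated. By Chebyshev's inequality there are more than $k$ such rows with probability at least $0.97$. Success with probability $3/4$ thus gives the hypothesis of (8). On the other hand, bounding each row's divergence by its $\chi^2$ divergence gives
$$
\mathrm{KL}(P_v\|Q)\le m\big(\mathbb Ee^{2t_1t_2}-1\big)=2\cdot10^4\,\frac{k^2}m\sinh^2(r^2).
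$$
This contradicts (8) when $\sinh(r^2)=c\kappa$ with $c$ small. For this choice, $r^2\gtrsim\log(1+\kappa)$.

### 6.2 Two priors

For the third term, each constraint has a visible coefficient $u$ and a coefficient $t$ along a hidden direction. Under one prior, $u+t\le0$ always, so the constraints can be met by someone who knows that direction. Under the other, many constraints have $u=\Delta$ and $t=0$. We match the moments of the two priors by duality, following Lepski, Nemirovski and Spokoiny (1999) and Carpentier et al. (2021). Write $h=|u|+|t|$.

**Lemma 5.** *Let $q\ge100$ be an integer, let $1\le\alpha\le\lambda\le q$, and let $\lambda\ge50$. There are $\Delta\gtrsim\alpha^2/(\lambda\sqrt q)$ and compactly supported probability measures $\pi_0,\pi_1$ on $\{(u,t):|t|\le q^3\}$ with the following properties, for $j=0,1$.*

- *(a) Under $\pi_j$, $u+t\le j\Delta$ almost surely, and the origin has mass at least $1/2$. Also $\pi_1\{(\Delta,0)\}\ge e^{-\alpha}/4$.*
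- *(b) The measure $\pi_1-\pi_0$ is supported in $|u|\le\sqrt q/10$ and annihilates all polynomials of degree at most $q$.*
- *(c) We have $\int tu^i\,d\pi_j=0$ for $0\le i\le48$, and $\int_{t\ne0}(1+\sqrt q\,h)^{50}d\pi_j\le C_2e^{-\lambda}$.*

*Proof.* We use two classical facts.

- If $f$ is entire of exponential type at most $b$, and $|f(x)|\le(1+|x|)^a$ on $\mathbb R$ for a positive integer $a$, then $|f(z)|\le2^a(1+|z|)^ae^{b|z|}$. This is the Phragmén–Lindelöf theorem (Boas, 1954, Section 6.2), applied to $f(z)/(z\pm\mathrm i)^a$ in the two half-planes.
- If $f$ is holomorphic, $|f|\le e^M$ on $|z|\le R$ with $M\ge0$, and $|f|\le1$ on $[-R,0]$, then $|f(x)|\le e^{2M\sqrt{x/R}}$ for $0<x<R$. This is the two-constants theorem (Ransford, 1995, Section 4.3). In the slit disc, the circle has harmonic measure $\frac4\pi\arctan\sqrt{x/R}$ at $x$.

Let $B=\sqrt q/10$ and $w=e^\lambda(1+\sqrt q\,h)^{50}$. Define
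$$D_1=[-B,0]\times\{0\},\qquad D_2=\{|u|\le B,\ -q^3\le t\le-|u|\}.$$
Suppose that $P(u,t)$ has degree at most $q$, with $|P|\le1$ on $D_1$ and $|P|\le w$ on $D_2$. We bound $P(\Delta,0)$ by extrapolating first in $t$ and then in $u$.

Fix $|u|\le B$. Put $r=|u|+q^{-1/2}$ and $t(x)=-|u|-rq^2\sin^2(x/q)$. For real $x$ we have $(u,t(x))\in D_2$, and hence
$$|P(u,t(x))|\le e^\lambda(2\sqrt q\,r)^{50}(1+|x|)^{100}.$$
The function $x\mapsto P(u,t(x))$ has type at most 2, and $t(\mathrm iy)=0$ for some $y\in[0,1]$. The first fact gives
$$|P(u,0)|\le Ce^\lambda(1+\sqrt q|u|)^{50}.$$

Now $f(x)=P(B\sin(x/q),0)$ has type at most 1 and is bounded by $Ce^\lambda(1+|x|)^{50}$ on $\mathbb R$. The first fact gives $|f|\le e^{C_1\lambda}$ on $|z|\le\lambda$, with $C_1\ge1$. Also $|f|\le1$ on $[-\lambda,0]$. Apply the second fact at $x_0=\alpha^2/(4C_1^2\lambda)$. It gives
$$|P(\Delta,0)|\le e^\alpha,\qquad\text{where }\Delta=B\sin(x_0/q)\gtrsim\alpha^2/(\lambda\sqrt q).$$

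By the Hahn–Banach and Riesz theorems, there are signed measures $\mu_1$ on $D_1$ and $\mu_2$ on $D_2$ such that $\mu=\mu_1+\mu_2$ satisfies
$$
\int P\,d\mu=P(\Delta,0)\quad(\deg P\le q),\qquad \|\mu_1\|+\int w\,d|\mu_2|\le e^\alpha .
$$
To obtain (c), we add a correction to both priors. Writing $[u,t]$ for a unit point mass, let
$$
\zeta=\int_{t\ne0}\sum_{l=1}^{49}\binom{49}l\,[u-lh,(-1)^lt]\ d\mu^+(u,t).
$$
This positive measure is supported in $\{u+t\le0\}$ and has mass at most $2^{49}e^{\alpha-\lambda}\le e^\alpha$. A finite difference of order 49 annihilates $u^i$ for $i\le48$. Therefore $\int tu^i\,d(\mu^++\zeta)=0$ for these $i$.

The two measures
$$\frac{\mu^++\zeta}{4e^\alpha}\qquad\text{and}\qquad\frac{[\Delta,0]+\mu^-+\zeta}{4e^\alpha}$$
have equal mass, at most $1/2$. Complete them to $\pi_0$ and $\pi_1$ by adding mass at the origin. Properties (a) and (b) follow from the construction, and (b) transfers the vanishing moments from $\pi_0$ to $\pi_1$. Each new point in $\zeta$ has $h$-value at most 50 times that of its source. The weighted bound on $\mu_2$ therefore gives the rest of (c). □

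### 6.3 The priors are indistinguishable

Put $G=\min(d-1,k)$, $p'=p-G$ and $\alpha=\log(m/(320k))$. Then $1\le\alpha\le\ell$ and $\alpha\asymp\ell$. Fix $C_3\ge100$ such that $C_2e^{-C_3x}\le10^{-3}e^{-2x}$ for all $x\ge1$. Let $q=\lceil2C_3L\rceil$. For a large absolute constant $L_0$, consider the condition
$$p>\max(2G,\sqrt m)\quad\text{and}\quad L\ge L_0. \tag{9}$$
Take $\lambda=C_3\Lambda$ if (9) holds, and $\lambda=C_3L$ otherwise. If (9) fails, then $m/p\ge e^{L/2}$ or $L<L_0$, and so $\Lambda\gtrsim L$. In either case Lemma 5 gives
$$\Delta\gtrsim\ell^2/(\Lambda\sqrt L).$$

Let $v$ be uniform on $\{\pm1/\sqrt{p'}\}^{p'}$. Consider at most $m$ observations $(u_i,t_iv)+\mathcal N(0,I_{1+p'})$. The pairs $(u_i,t_i)$ are independent of each other and of $v$, and each has law $\pi_0$ or $\pi_1$.

**Lemma 6.** *Changing the prior of one pair changes the joint law of the observations by at most $2e^{-2L}$ in total variation.*

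*Proof.* Write $\epsilon=C_2e^{-\lambda}$, $\tau=q^{-6}$ and
$$\Psi(r)=\iint e^{uu'+rtt'}\,d(\pi_1-\pi_0)(u,t)\,d(\pi_1-\pi_0)(u',t').$$
By (b), the Taylor terms of order at most $q$ vanish. For $|r|\le\tau$, the exponent is at most $q/50$ in absolute value. Hence
$$
|\Psi(r)|\le4\sum_{j>q}(e/50)^j\le4e^{-2q}\quad(|r|\le\tau),\qquad|\Psi(r)|\le4e^{2q^6}\quad(|r|\le1). \tag{10}
$$
If the mixing measures of two standard Gaussian location mixtures differ by $\eta$, then Cauchy–Schwarz with respect to $\mathcal N(0,I)$ gives
$$4\,\mathrm{TV}^2\le\iint e^{a^\top a'}d\eta(a)\,d\eta(a'). \tag{11}$$

Suppose first that (9) fails, and condition on $v$. Replacing $t$ by zero in the changed pair costs at most $\epsilon$ under each prior. By (10) and (11), the distance is at most $2\epsilon+e^{-q}\le2e^{-2L}$.

Now assume (9). Then $p'\ge p/2$ and $\epsilon\le10^{-3}\min(1,pq^2/m)$. Call a pair *large* if $t\ne0$ and $h>1$. Let $W$ consist of the unchanged observations, together with the indices and values of their large pairs. Revealing this extra information can only increase the distance. Let $v,v'$ be independent draws from the posterior given $W$, and put $r=v^\top v'$. Applying (11) conditionally on $W$, and then (10), gives
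$$\mathrm{TV}^2\le\tfrac14\mathbb E\Psi(r)\le e^{-2q}+e^{2q^6}\Pr(|r|>\tau).$$
We will show that
$$\Pr(|r|>\tau)\le3e^{-p\tau^2/200}. \tag{12}$$
Since $p\ge e^{L/2}$ and $q\asymp L$, this gives $\mathrm{TV}\le2e^{-q}\le 2e^{-2L}$ once $L_0$ is large. To prove (12), we restrict a second moment to large overlaps, as is done for spiked matrix models (Banks et al., 2018; Du, Hu & Lepsveridze, 2026).

*Large pairs.* Let $U$ be the sum of $t_i^2$ over the large pairs in $W$. By (c), $\mathbb EU\le m\epsilon q^{-25}\le pq^{-23}$. Each summand is at most $q^6$, so $\mathbb Ee^{U/q^6}\le e^{2\mathbb EU/q^6}$. Consequently
$$\Pr(U>p\tau/100)\le e^{-p\tau^2/200}.$$
Condition on the large pairs, and assume $U\le p\tau/100$.

Let $Q$ be the conditional law of the unchanged observations with their last $p'$ coordinates replaced by pure noise. Let $\mathcal L_v$ be the likelihood ratio, given $v$, with respect to $Q$. For fixed $v,v'$ with $r=v^\top v'$, the quantity $\mathbb E_Q\mathcal L_v\mathcal L_{v'}$ factors over the observations. The large pairs contribute $e^{rU}$, which is at most $e^{pr^2/100}$ when $|r|>\tau$.

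*Other pairs.* Let $\tilde\pi$ be the relevant prior, conditioned on the pair not being large. Put $M_{ij}=\int u^it^jd\tilde\pi$. By (c),
$$|M_{i1}|\le2\epsilon q^{-25},\qquad|M_{ij}|\le2\epsilon/q\quad(j\ge2).$$
For the first bound with $i\le48$, the vanishing moment lets us integrate over the large pairs instead, where $|tu^i|\le h^{50}$. For $i\ge49$, the same inequality holds where $h\le1$. The second bound uses $|u^it^j|\le t^2$ for pairs that are not large.

The first observed coordinate has density $\varphi(y)=\int\phi(y-u)\,d\tilde\pi\ge\phi(y)/2$. The contribution of this observation is therefore
$$
1+\sum_{j\ge1}\frac{r^j}{j!}\int\frac{\big(\int t^j\phi(y-u)\,d\tilde\pi\big)^2}{\varphi(y)}\,dy
\le1+2\sum_{j\ge1,\,i\ge0}\frac{|r|^jM_{ij}^2}{i!\,j!}
\le1+22\epsilon^2\Big(\frac{|r|}{q^{50}}+\frac{r^2}{q^2}\Big).
$$
For $|r|>\tau$, the product of these contributions is at most $\exp(44m\epsilon^2r^2/q^2)\le e^{pr^2/100}$.

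*The overlap.* With $v,v'$ now independent draws from the prior, put
$$\bar{\mathcal L}=\mathbb E_v\mathcal L_v,\qquad R=\mathbb E_{v,v'}\big[\mathcal L_v\mathcal L_{v'}\mathbf 1(|r|>\tau)\big].$$
Here $r$ is an average of $p'\ge p/2$ independent signs, so $\mathbb Ee^{pr^2/8}\le\sqrt2$. It follows that
$$\mathbb E_QR\le\mathbb E\big[e^{pr^2/50}\mathbf 1(|r|>\tau)\big]\le\sqrt2\,e^{-p\tau^2/10}.$$
The posterior probability of $|r|>\tau$ is $R/\bar{\mathcal L}^2$. Since $R\le\bar{\mathcal L}^2$, its mean under the true law is
$$\mathbb E_Q[R/\bar{\mathcal L}]\le\mathbb E_Q\sqrt R\le2e^{-p\tau^2/20}.$$
Together with the bound on $U$, this proves (12). □

### 6.4 Proof of Theorem 4

Only the third term remains. Divide the constraints into $G$ groups of $n=\lfloor m/G\rfloor$ rows. Give any leftover rows $(a_i,b_i)=(0,\Delta)$. Draw $\omega$ uniformly from $\{0,1\}^G$, and draw $v$ as above.

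Let $e_1,\dots,e_G$ be the standard basis of $\mathbb R^G$. Put $\bar e=G^{-1/2}\sum_je_j$ and $M=200\Delta\sqrt G$. For each row $i$ of group $j$, draw $(u_i,t_i)\sim\pi_{\omega_j}$ and set
$$a_i=(u_i\bar e+Me_j,\ t_iv),\qquad b_i=M/\sqrt G .$$
The rank is at most $G+1\le d$. Take
$$\mathcal X=\{(\bar e-z/M,\ x'):z\in[0,2\Delta]^G,\ \|x'\|\le1\},$$
with cost $\sum_jz_j$, which is linear in $x$ up to an additive constant. Every point of $\mathcal X$ has norm at most $\sqrt2$. The residual of row $i$ in group $j$ is
$$\beta u_i+t_iv^\top x'-z_j,\qquad\text{where }\beta=1-\bar e^\top z/M\in[0.99,1].$$
By (a), the choice $z_j=\Delta(\omega_j+0.01)$ and $x'=\beta v$ belongs to $\mathcal F_{\Delta/200}$.

Suppose a method succeeds at margin $\Delta/200$ with probability at least $3/4$. From its output define $\hat\omega_j=\mathbf 1(\hat z_j\ge0.99\Delta)$. On success, the cost guarantee implies
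$$\sum_j\hat\omega_j\le\sum_j\omega_j+0.02G .$$

Call a group with $\omega_j=1$ *poor* if fewer than $20k/G$ of its pairs equal $(\Delta,0)$. The expected number of such pairs is at least $ne^{-\alpha}/4\ge40k/G\ge40$. By Chebyshev's inequality, a group with $\omega_j=1$ is poor with probability at most $1/10$. The expected number of poor groups is thus at most $G/20$.

If $\omega_j=1$ and $\hat\omega_j=0$, every row of group $j$ with pair $(\Delta,0)$ is violated. On success, this happens for at most $G/20$ groups that are not poor. Using
$$\|\hat\omega-\omega\|_1=\sum_j(\hat\omega_j-\omega_j)+2\,\#\{j:\omega_j=1,\hat\omega_j=0\}$$
on success, and the bound $G$ on failure, we obtain
$$\mathbb E\|\hat\omega-\omega\|_1\le(0.25+0.02+0.1+0.1)\,G=0.47\,G .$$

On the other hand, subtract the known vectors $Me_j$ and discard the directions of $\mathbb R^G$ orthogonal to $\bar e$, which then contain only noise. The remaining data have the form in Lemma 6. Flipping one bit of $\omega$ changes $n\le2e^L$ priors. It therefore changes the law of the data by at most $4e^{-L}\le0.004$ in total variation. As in Assouad's lemma, every estimate of that bit errs with probability at least $(1-0.004)/2$. Hence $\mathbb E\|\hat\omega-\omega\|_1\ge0.498\,G$, a contradiction.

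Thus $\gamma^*\ge\Delta/200\gtrsim\ell^2/(\Lambda\sqrt L)$. This completes the proofs of Theorems 4 and 1. □

## 7 Discussion

Theorem 1 identifies when low rank helps statistically. For $k^3\le mp^2$, the optimal margin does not depend on the rank, and the convex averaged method attains it. Outside this range, the rank matters only through the deconvolution term. The factor $\Lambda$ in that term reflects how many constraints can escape the estimated subspace.

The deconvolution method involves nonconvex optimization, and we do not claim that it runs in polynomial time. Whether its rate can be attained efficiently remains open. For $d=1$, the upper bounds hold, as do the first two lower bounds (the second for $p\ge2$), but our construction for the third needs rank two. The numerical constants have not been optimized.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., & Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64.

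Boas, R. P. (1954). *Entire functions*. Academic Press.

Brunel, V.-E., Klusowski, J. M., & Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, 27. arXiv:1804.09879.

Carpentier, A., Delattre, S., Roquain, E., & Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49. arXiv:1809.08330.

Collier, O., Comminges, L., & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45.

Du, H., Hu, H., & Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Huang, N., Parolya, N., & van Essen, T. (2024). Linear quasi-shrinkage estimator for high-dimensional optimization with linear constraints. arXiv:2402.18666.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

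Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, 200.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Xu, H., Caramanis, C., & Mannor, S. (2012). Statistical optimization in high dimensions. *AISTATS*, PMLR 22, 1332–1340. Journal version (2016): *Operations Research*, 64, 958–979.
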